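# Accelerated rank-one descent for learning with trace-norm regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

Methods that fit a trace-norm regularized model with one leading singular-vector computation per step have error of order $1/t$ after $t$ steps, and this rate is usually regarded as optimal. We show that it is not optimal for multi-class and multi-task learning with bounded features, nor for any other loss that is smooth in the spectral norm. We give a deterministic algorithm whose error is $\tilde O(1/t^2)$ after $t$ leading-eigenvector computations, $t$ rank-one updates and $t$ gradient evaluations. This is the rate of accelerated proximal gradient, obtained without decomposing any large matrix. The guarantee is independent of the dimensions and needs no strong convexity, eigengap or bound on the rank of the solution. More generally, for losses that are smooth in the Schatten $p$-norm, the error is $\tilde O(t^{2/p-2})$. For every $p\in[2,\infty]$, this is optimal up to logarithms among methods that add one rank-one matrix per step.

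## 1 Introduction

Trace-norm regularization is the standard convex way to make many linear predictors share a low-dimensional representation. Its algorithms have long presented a trade-off. Accelerated proximal gradient [19] reaches accuracy $\varepsilon$ in $O(1/\sqrt\varepsilon)$ iterations, each requiring a singular-value decomposition (SVD). The rank-one descent algorithm **R1D** of Dudík, Harchaoui and Malick [8] needs only a leading singular-vector pair per iteration, but its iteration bound is $O(1/\varepsilon^2)$. Related conditional gradient methods achieve $O(1/\varepsilon)$ [18, 30, 15]. To our knowledge, all better bounds on the number of singular-vector pairs require a growth condition or an eigengap at the solution.

The usual explanation is a rank lower bound: for some smooth losses, every matrix of rank $t$ has error $\Omega(1/t)$ [17]. Those losses, however, are equally curved in all directions. The losses that motivated rank-one descent are not. Appendix B of [8] shows that they are smooth with respect to norms dominated by the *spectral* norm. If a loss is $H$-smooth in the spectral norm and a solution has trace norm $R$, then truncating that solution to rank $t$ costs at most $HR^2/(2t^2)$. Accurate matrices of rank $O(1/\sqrt\varepsilon)$ therefore exist. The question is whether one can be found with about that many rank-one operations.

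In this paper we show that it can. For linear prediction with feature second-moment eigenvalues $\omega_1\ge\omega_2\ge\cdots$, our algorithm has error

$$\tilde O\Big(R^2\,\frac{\omega_1+\dots+\omega_t}{t^2}\Big)$$

after $t$ leading-eigenvector computations. The conditional gradient bound is $O(R^2\omega_1/t)$. Up to logarithms the new bound is never worse, and it is $\tilde O(R^2/t^2)$ whenever the features have norm at most one. The gain is largest for strongly correlated features, which is also where [8] observed rank-one methods to perform best.

Running an accelerated method for $N$ steps with a rank-$N$ approximation at each step would cost $N^2$ eigenvectors and gain nothing. We instead spend rank $c$ once every $c$ steps, for $c=1,2,4,\dots,N$. An error made at scale $c$ then persists for $c$ steps, whereas the usual analysis of acceleration controls only differences between consecutive iterates. Our main device is a momentum rule that couples iterates at all dyadic distances and produces exactly the terms needed to absorb these errors. A second difficulty is that the gradient at the solution may have high rank. We handle it by rescaling the problem with an approximate dual solution, which we improve by continuation.

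Several ingredients come from earlier work. The semidefinite lifting is that of [16, 18], and rescaling by a dual solution is borrowed from interior-point methods [4]. Spectral-norm smoothness was used for full-rank steps in [5]. We derive acceleration from optimistic online learning, following [27, 20], with a Schatten-norm mirror map as in [25]. Our momentum is inspired by the single anchor of Katyusha [1] and by Zames–Falb multipliers [29]. The approximation scheme combines error feedback [26, 10] with a Fenwick tree [9]. Sketches of differences, also arranged in a tree, appear in dynamic trace estimation [6, 28].

Sec. 2 sets up the problem. Sec. 3 presents the algorithm and its guarantee, and Sec. 4 gives matching lower bounds. All proofs are in the appendix.

## 2 Learning with spectrally smooth losses

### 2.1 Multi-class and multi-task learning

Our main example is the empirical risk of a matrix $W\in\mathbb R^{d\times k}$ of linear predictors,

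$$\phi(W)=\frac1n\sum_{i=1}^n L_i(W^\top x_i), \tag{1}$$

where $x_i\in\mathbb R^d$ and each $L_i:\mathbb R^k\to\mathbb R$ is convex with a 1-Lipschitz gradient in the Euclidean norm. This covers multinomial logistic regression and multivariate least squares. It also covers their multi-task versions, in which $L_i$ reads only the coordinates belonging to the task of example $i$. We write $\omega_1\ge\omega_2\ge\cdots$ for the eigenvalues of $\Sigma=\frac1n\sum_i x_ix_i^\top$, padded with zeros.

### 2.2 Matrix norms

We write $\|A\|_p$ for the Schatten $p$-norm, so that $p=1,2,\infty$ give the trace, Frobenius and spectral norms. For an integer $N$, let

$$\|A\|_{(N)}=\sigma_1(A)+\dots+\sigma_N(A),\qquad \|A\|_{[N]}=\max\big\{\|A\|_\infty,\ \|A\|_1/N\big\},$$

where the singular values are in decreasing order and padded with zeros. These two norms are dual to each other, both on rectangular and on symmetric matrices. The notation $\tilde O$ hides logarithmic factors.

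### 2.3 The learning problem

For $\lambda\ge0$, we consider

$$\underset{W\in\mathbb R^{d\times k}}{\text{Minimize}}\quad \phi_\lambda(W):=\lambda\|W\|_1+\phi(W). \tag{2}$$

Fix a power of two $N\ge2$, which sets the computational budget, and put $\ell=1+\log_2N$. Our assumptions involve two known constants $R,H>0$.

**(A) convexity:** $\phi$ is convex and differentiable.

**(B) bounded solution:** problem (2) has a solution $W^\star$ with $\|W^\star\|_1\le R$.

**(C) smoothness:** $\langle W'-W,\nabla\phi(W')-\nabla\phi(W)\rangle\le H\|W'-W\|_{[N]}^2$ for all $W,W'$.

**Proposition 2.1.** *The risk (1) satisfies (C) with $H=\omega_1+\dots+\omega_N\le\max_i\|x_i\|_2^2$. A loss that is $H'$-smooth in the Schatten $p$-norm satisfies (C) with $H=H'N^{2/p}$.*

## 3 Trace-norm optimization via accelerated rank-one descent

Let $m=d+k$. Our basic operation is a *leading-eigenvector call*. Given a symmetric $m\times m$ matrix $A$ and a tolerance $\tau$, it returns any unit vector $\xi$ such that

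$$\xi^\top A\xi\ \ge\ \max_{\|\zeta\|_2=1}\zeta^\top A\zeta-\tau\|A\|_\infty .$$

For $A=\operatorname{Dil}(G):=\left[\begin{smallmatrix}0&G\\G^\top&0\end{smallmatrix}\right]$, this amounts to finding an approximate top singular-vector pair of $G$. The matrices we use are sums of three terms: a multiple of $I$, the dilation $\operatorname{Dil}$ of a linear combination of gradients of $\phi$, and an explicit matrix of rank $\tilde O(N)$.

### 3.1 Lifting to the semidefinite cone

For a symmetric $m\times m$ matrix $X$, let $W_X$ be twice its upper right $d\times k$ block. Define

$$f(X)=\lambda\operatorname{tr}X+\phi(W_X),\qquad\text{so that}\qquad \nabla f(X)=\lambda I+\operatorname{Dil}(\nabla\phi(W_X)).$$

Put $h=4H$, and write $D_f(X,X')=f(X)-f(X')-\langle\nabla f(X'),X-X'\rangle$.

**Proposition 3.1.** *For $X\succeq0$, we have $\phi_\lambda(W_X)\le f(X)$. The function $f$ has a minimizer $X^\star$ over $X\succeq 0$ with $\operatorname{tr}X^\star\le R$ and value $f^\star=\phi_\lambda(W^\star)$. The gradient $G^\star=\nabla f(X^\star)$ satisfies $G^\star\succeq0$ and $\langle G^\star,X^\star\rangle=0$. For all symmetric $X,X'$,*

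$$\frac1{2h}\|\nabla f(X)-\nabla f(X')\|_{(N)}^2\ \le\ D_f(X,X')\ \le\ \frac h2\|X-X'\|_{[N]}^2. \tag{3}$$

The algorithm proceeds in stages. Each stage has a scale $\delta>0$ and an approximate dual solution $K$ satisfying

$$\delta I\preceq K\preceq(3\lambda+9\delta)I. \tag{4}$$

The stage works with $f_\delta(X)=f(X)+2\delta\operatorname{tr}X$ in the rescaled variable $Y$:

$$X=\delta R\,K^{-1/2}YK^{-1/2},\qquad F(Y)=\frac{f_\delta(X)-f^\star}{\delta R},\qquad \nabla F(Y)=K^{-1/2}\nabla f_\delta(X)K^{-1/2}. \tag{5}$$

Only gradients of $F$ are used, so $f^\star$ need not be known. The square roots are never computed (see Appendix C). We set $\kappa=hR/\delta$, and all eigenvector calls in the stage use $\tau=\delta/(15\lambda+45\delta)$.

**Proposition 3.2.** *Assume (4). Then $F$ is convex and*

$$D_F(Y,Y')\ge\frac1{2\kappa}\|\nabla F(Y)-\nabla F(Y')\|_{(N)}^2. \tag{6}$$

*For symmetric $E$ and $\theta>0$, two eigenvector calls on the matrices $K^{1/2}(\pm E-2\theta I)K^{1/2}$ implement a procedure $\mathrm{Test}(E,\theta)$ with two possible outcomes. Either it returns a unit vector $\zeta$ and a sign such that $\pm\zeta^\top E\zeta\ge2\theta$, or it certifies that $\|E\|_\infty\le3\theta$.*

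### 3.2 Low-rank tracking

Consider two norms $|\cdot|\le\|\cdot\|$. We call $\mathrm{Sk}_1,\dots,\mathrm{Sk}_N$ *sketches* for this pair if, for every input $B$,

$$|\mathrm{Sk}_c(B)-B|\le\frac6c\Big(\|B\|+\frac1N\Big). \tag{7}$$

We use two kinds of sketches.

- **Primal matrices.** Here $|\cdot|=\|\cdot\|_{[N]}$ and $\|\cdot\|=\|\cdot\|_1$. These matrices lie in a known subspace of small dimension, and $\mathrm{Sk}_c$ keeps their $c$ eigencomponents of largest magnitude. The error is at most $\|B\|_1/c$.
- **Gradients.** Here $|\cdot|=\|\cdot\|_\infty$ and $\|\cdot\|=\|\cdot\|_{(N)}$, and $\mathrm{Sk}_c$ is Algorithm 1.

> **Algorithm 1** $\mathrm{Sk}_c(B)$ for gradients
>
> For $\theta=\frac1{cN},\frac2{cN},\frac4{cN},\dots$:
>
> 1. Set $\hat B=0$.
> 2. For $i=1,\dots,c$: while $\mathrm{Test}(\frac icB-\hat B,\theta)$ returns $(\zeta,\pm)$, update $\hat B\leftarrow\hat B\pm\theta\zeta\zeta^\top$. As soon as more than $9c$ updates have been made with this $\theta$, move on to the next $\theta$.
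> 3. Return $\hat B$.

We call the vectors $\zeta$ in the returned matrix *atoms*.

**Proposition 3.3.** *For $1\le c\le N$, Algorithm 1 satisfies (7), returns at most $9c$ atoms, and makes $O\big(c\log(2+N\|B\|_{(N)})\big)$ eigenvector calls.*

For $1\le t\le N$, let $c_t=2^{v(t)}$ be the largest power of two dividing $t$, and let $t'=t-c_t$. The *dyadic intervals* are the intervals $(t-2^j,t]$ with $0\le j\le v(t)$. The *energy* of a sequence $w_0,\dots,w_N$ is the sum of its squared increments over them:

$$\mathcal E(w)=\sum_{t=1}^N\sum_{j=0}^{v(t)}\|w_t-w_{t-2^j}\|^2 .$$

We need to predict $w_1+\dots+w_t$ before $w_t$ is known. The uncompressed prediction is $P_t=\sum_{s=1}^{t-1}w_s+w_{t-1}$, with $P_0=0$. Its compressed version $\hat P_t=\hat P_t[w]$ is defined by

$$\begin{aligned}\hat w_0&=\mathrm{Sk}_N(w_0),&\hat w_t&=\hat w_{t'}+\mathrm{Sk}_{c_t}(w_t-w_{t'}),\\ \hat P_0&=0,&\hat P_t&=\hat P_{t'}+c_t\hat w_{t'}+\mathrm{Sk}_{c_t}(P_t-P_{t'}-c_tw_{t'}).\end{aligned} \tag{8}$$

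Note that $\hat P_t$ depends only on $w_0,\dots,w_{t-1}$. Since $\sum_{t=1}^Nc_t=N(\ell+1)/2$, the sketches have average rank $O(\log N)$. An individual prediction may be poor, but the cumulative effect of the errors is controlled by the energy.

**Proposition 3.4.** *Let $e_t=\hat P_t[w]-\sum_{s=1}^tw_s$ and $\nu=\|w_0\|+\sqrt{\mathcal E(w)}+1$. Then $|e_N|\le70\nu$. Moreover, for every sequence $y_0,\dots,y_N$, with energy measured in the norm dual to $|\cdot|$,*

$$\Big|\sum_{t=1}^{N-1}\langle e_t,y_{t+1}-y_t\rangle\Big|\le70\,\nu\sqrt{\mathcal E(y)} .$$

### 3.3 Accelerated algorithm

Let $q=4\ell$, and let $Q_+$ denote the positive part of a symmetric matrix $Q$. Our mirror map is

$$Z(Q)=\|Q_+\|_q^{2-q}\,Q_+^{\,q-1},$$

with $Z(Q)=0$ when $Q_+=0$. Algorithm 2 performs one stage. In Steps 2 and 4, the new iterate is coupled to the iterates at distances $1,2,4,\dots,c_t$ in the past. Both equations are solved by dividing by a scalar.

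> **Algorithm 2** $\mathbf{Stage}(F,Y_0)$
>
> Set $Q_0=Z_0=S_0=U_0=0$, $G_0=\nabla F(Y_0)$ and $\alpha=10^8\ell/N$.
>
> For $t=1,\dots,N$:
>
> 1. Set $S_t=tI+\hat P_t[G-I]$, using the gradient sketches on the sequence $(G_s-I)_s$.
> 2. Define $Q_t$ by $\ \sum_{j=0}^{v(t)}(Q_t-Q_{t-2^j})=-\alpha(S_t-S_{t-1})$, and set $Z_t=Z(Q_t)$.
> 3. If $t<N$, set $U_t=\hat P_t[Z]$, using the primal sketches. If $t=N$, set $U_N=Z_1+\dots+Z_N$.
> 4. Define $Y_t$ by $\ \frac N\ell\sum_{j=0}^{v(t)}(Y_t-Y_{t-2^j})+tY_t-(t-1)Y_{t-1}=U_t-U_{t-1}$, and set $G_t=\nabla F(Y_t)$.
>
> Return $Y_N$ and $\bar G=\frac1N\sum_{t=1}^NG_t$.

The stage builds the affine lower bound

$$\Lambda(Y)=\frac1N\sum_{t=1}^N\big[F(Y_t)+\langle G_t,Y-Y_t\rangle\big]\le F(Y),$$

whose slope is $\bar G$. We fix the absolute constant $C_0=10^{18}$, which we have not tried to optimize.

**Proposition 3.5.** *Assume (4), $\kappa\ge1$, $N^2\ge C_0\kappa\ell^3$, $Y_0\succeq0$ and $\|G_0-I\|_{(N)}\le99\sqrt\kappa$. Then $Y_N-Y_0/2$ is positive semidefinite of rank at most $18N\ell$. Moreover, for every $Y\succeq0$,*

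$$2F(Y_N)-F(Y_0)+\frac{\mathcal E(G)}{4\kappa\ell}\ \le\ \Lambda(Y)+10^{-8}(\operatorname{tr}Y)^2+1, \tag{9}$$

*where $\mathcal E(G)$ is measured in $\|\cdot\|_{(N)}$.*

**Continuation.** Inequality (9) improves the primal solution. It also shows that the average gradient is nearly positive semidefinite. After a low-rank correction, that average supplies the matrix $K$ for the next stage. This gives Algorithm 3, which we call **AccR1D**.

> **Algorithm 3** $\mathbf{AccR1D}(\phi,\lambda,H,R,N)$
>
> Set $\delta=hR$, $X=0$, $K=\nabla f(0)+2\delta I$ and $\gamma=1/100$.
>
> While $\delta\ge C_0hR\ell^3/N^2$:
>
> 1. Run **Stage** from $X$ in the coordinates (5). Let $X^+$ be the matrix corresponding to $Y_N$, and let $\Gamma=K^{1/2}\bar GK^{1/2}$ be the average gradient of $f_\delta$.
> 2. Set $J=(\Gamma+\gamma K)/(1+\gamma)+\delta I$ and $\Pi=0$.
> 3. Make an eigenvector call on $\frac52\delta(I-\Pi)-J$. If the answer $\xi$ has a nonnegative quadratic form, add $\xi$ to the range of the orthogonal projector $\Pi$ and repeat this step.
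> 4. Set $K^+=J-\frac52\delta(I-\Pi)+\delta I$, and replace $(X,K,\delta)$ by $(X^+,K^+,\frac34\delta)$.
>
> Return $W_X$.

**Proposition 3.6.** *Whenever Algorithm 3 checks its loop condition, (4) holds, and so do the following:*

(a) $X\succeq0$ *and* $f_\delta(X)-f^\star\le8\delta R$;

(b) $\langle K,X^\star\rangle\le20\delta R$;

(c) $\|K-2\delta I-G^\star\|_{(N)}\le90\sqrt{hR\delta}$.

*In each stage, $\mathcal E(G)\le48\kappa\ell$, and Step 3 makes at most $N$ calls.*

We can now state our main result. By a *rank-one update* we mean the introduction of one new rank-one matrix into the linear recursions that produce the query points and the output.

**Theorem 3.7.** *Assume (A)–(C). For any admissible answers to its eigenvector calls,* **AccR1D** *returns a matrix $W$ such that*

$$\phi_\lambda(W)-\phi_\lambda(W^\star)\ \le\ 32\,C_0\,\frac{HR^2\ell^3}{N^2}.$$

*It uses $O(N\log N)$ gradient evaluations, $O(N\log^2N)$ rank-one updates and $O(N\log^3N)$ leading-eigenvector calls, and $\operatorname{rank}W=O(N\log^2N)$. The implied constants are absolute.*

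**Corollary 3.8.** *With a budget of $t$ for each of these three operations, the error for the risk (1) is $\tilde O\big(R^2(\omega_1+\dots+\omega_t)/t^2\big)$. In particular, if $\|x_i\|_2\le M$ for all $i$, then a budget of $\tilde O(1+MR/\sqrt\varepsilon)$ gives accuracy $\varepsilon$. For a loss that is $H'$-smooth in the Schatten $p$-norm, the error is $\tilde O(H'R^2t^{2/p-2})$.*

**Running time.** Outside the eigenvector calls, gradients are accessed only through linear combinations and $O(1)$ matrix-vector products per call. The only matrices that are fully diagonalized have order $O(N\log N)$. For the risk (1), let $\mathrm{nnz}$ be the number of nonzero feature entries, and suppose each $\nabla L_i$ takes time $O(k)$. If the calls are answered by the randomized Lanczos method, the total time is

$$\tilde O\Big(N\sqrt{1+\lambda R/\varepsilon}\;\big(\mathrm{nnz}+nk+(d+k)N\big)+N^4\Big), \tag{10}$$

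where $\varepsilon$ is the error bound in Theorem 3.7. The square root is the length of one Lanczos run. The same factor appears when a conditional gradient step resolves a singular value of size $\lambda$ to accuracy $\varepsilon/R$. The last term does not grow with $n$, $d$ or $k$.

### 3.4 Previous algorithms

The table compares worst-case bounds for a loss that is $H$-smooth in the spectral norm, with $T=R\sqrt{H/\varepsilon}$.

| Method | Gradients | Spectral computations on large matrices |
|---|---|---|
| Accelerated proximal gradient [19] | $O(T)$ | $O(T)$ SVDs |
| Conditional gradient [18, 30, 15] | $O(T^2)$ | $O(T^2)$ leading vectors |
| Conditional gradient sliding [22] (constrained form) | $O(T)$ | $O(T^2)$ leading vectors |
| **AccR1D** | $\tilde O(T)$ | $\tilde O(T)$ leading vectors |

**Growth and complementarity.** Faster rates with low-rank steps are known under strong convexity [11, 2], under quadratic growth with strict complementarity [7], and under quadratic growth alone [13]. Garber [12] obtains $O(1/\sqrt\varepsilon)$ low-rank projections after a burn-in phase whose length depends on an eigengap of the optimal gradient. Theorem 3.7 uses none of these conditions.

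**Other oracle models.** Methods that see a general regularizer only through a weak proximal oracle cannot be accelerated [14]. There is no conflict with our result, which uses the structure of the semidefinite cone. For $\ell_p$ balls, a mismatch between the norm of the domain and the norm of smoothness can reduce the number of gradients [23]. In our setting the mismatch reduces the number of eigenvectors.

## 4 Lower bounds

A method that starts from zero and makes $t$ rank-one updates outputs a matrix of rank at most $t$. The following variant of the usual sparsity argument [17] applies to all such methods, whatever else they compute.

**Theorem 4.1.** *Let $p\in[2,\infty]$, $t\ge1$, $\lambda\ge0$ and $H',R>0$. There is a least-squares loss on $\mathbb R^{2t\times2t}$ that is $H'$-smooth in the Schatten $p$-norm, has $\|W^\star\|_1=R$, and satisfies*

$$\phi_\lambda(W)-\phi_\lambda(W^\star)\ge\tfrac14H'R^2(2t)^{2/p-2}\qquad\text{whenever }\operatorname{rank}W\le t.$$

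*For $p=\infty$, this loss has the form (1) with $\|x_i\|_2^2=H'$.*

Together with Corollary 3.8, this determines the optimal rate of rank-one methods, up to logarithms, for every $p\in[2,\infty]$. The familiar rate $1/t$ is the case $p=2$.

For $p=\infty$, the number of gradients is also optimal up to logarithms. Indeed, the case $k=1$, $\lambda=0$ is smooth Euclidean convex minimization. In high dimension, deterministic first-order methods for that problem have worst-case error $\Omega(H'R^2/t^2)$ after $t$ gradients [24].

## 5 Conclusion

For spectrally smooth losses, rank-one steps attain the accelerated rate up to logarithms, with a nearly optimal number of gradients and a nearly optimal output rank. Our result is a complexity bound. Its constants are far too large for direct use, and we have not tested the algorithm numerically. It remains open whether the logarithms and the small eigendecompositions can be removed. Our lower bounds concern classes of losses, so a particular loss such as the logistic loss might admit a still faster rate.

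## References

[1] Z. Allen-Zhu. Katyusha: The first direct acceleration of stochastic gradient methods. In *STOC*, 2017.

[2] Z. Allen-Zhu, E. Hazan, W. Hu, and Y. Li. Linear convergence of a Frank-Wolfe type algorithm over trace-norm balls. In *NIPS*, 2017.

[3] K. Ball, E. Carlen, and E. Lieb. Sharp uniform convexity and smoothness inequalities for trace norms. *Invent. Math.*, 115, 1994.

[4] S. Benson, Y. Ye, and X. Zhang. Solving large-scale sparse semidefinite programs for combinatorial optimization. *SIAM J. Optim.*, 10(2), 2000.

[5] D. Carlson, V. Cevher, and L. Carin. Stochastic spectral descent for restricted Boltzmann machines. In *AISTATS*, 2015.

[6] P. Dharangutte and C. Musco. Dynamic trace estimation. In *NeurIPS*, 2021.

[7] L. Ding, Y. Fei, Q. Xu, and C. Yang. Spectral Frank-Wolfe algorithm: Strict complementarity and linear convergence. In *ICML*, 2020.

[8] M. Dudík, Z. Harchaoui, and J. Malick. Lifted coordinate descent for learning with trace-norm regularization. In *AISTATS*, 2012.

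[9] P. Fenwick. A new data structure for cumulative frequency tables. *Software: Practice and Experience*, 24(3), 1994.

[10] Y. Gao, A. Rodomanov, J. Rack, and S. Stich. Accelerated distributed optimization with compression and error feedback. arXiv:2503.08427, 2025.

[11] D. Garber. Faster projection-free convex optimization over the spectrahedron. In *NIPS*, 2016.

[12] D. Garber. Accelerated Frank-Wolfe algorithms: Complementarity conditions and sparsity. arXiv:2511.02821, 2025.

[13] D. Garber. Linear convergence of a Frank-Wolfe-type method over the spectrahedron without strict complementarity. arXiv:2608.09569, 2026.

[14] D. Garber. Complexities of weak proximal oracle methods for composite convex optimization. arXiv:2609.24423, 2026.

[15] Z. Harchaoui, A. Juditsky, and A. Nemirovski. Conditional gradient algorithms for norm-regularized smooth convex optimization. *Math. Program.*, 152, 2015.

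[16] E. Hazan. Sparse approximate solutions to semidefinite programs. In *LATIN*, 2008.

[17] M. Jaggi. Revisiting Frank-Wolfe: Projection-free sparse convex optimization. In *ICML*, 2013.

[18] M. Jaggi and M. Sulovský. A simple algorithm for nuclear norm regularized problems. In *ICML*, 2010.

[19] S. Ji and J. Ye. An accelerated gradient method for trace norm minimization. In *ICML*, 2009.

[20] P. Joulani, A. Raj, A. György, and C. Szepesvári. A simpler approach to accelerated optimization: Iterative averaging meets optimism. In *ICML*, 2020.

[21] J. Kuczyński and H. Woźniakowski. Estimating the largest eigenvalue by the power and Lanczos algorithms with a random start. *SIAM J. Matrix Anal. Appl.*, 13(4), 1992.

[22] G. Lan and Y. Zhou. Conditional gradient sliding for convex optimization. *SIAM J. Optim.*, 26(2), 2016.

[23] D. Martínez-Rubio, B. Bullins, C. Guzmán, and M. Molina. Near-optimal acceleration for smooth $\ell_p/\ell_q$ nondual convex first-order oracle optimization. arXiv:2609.21880, 2026.

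[24] A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[25] Y. Nesterov and A. Nemirovski. On first-order algorithms for $\ell_1$/nuclear norm minimization. *Acta Numerica*, 22, 2013.

[26] F. Seide, H. Fu, J. Droppo, G. Li, and D. Yu. 1-bit stochastic gradient descent and its application to data-parallel distributed training of speech DNNs. In *Interspeech*, 2014.

[27] J.-K. Wang and J. Abernethy. Acceleration through optimistic no-regret dynamics. In *NeurIPS*, 2018.

[28] D. Woodruff, F. Zhang, and Q. Zhang. Optimal query complexities for dynamic trace estimation. In *NeurIPS*, 2022.

[29] G. Zames and P. Falb. Stability conditions for systems with monotone and slope-restricted nonlinearities. *SIAM J. Control*, 6(1), 1968.

[30] X. Zhang, Y. Yu, and D. Schuurmans. Accelerated training for matrix-norm regularization: A boosting approach. In *NIPS*, 2012.

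# Supplementary Material—Appendix

## A Proofs

### Proof of Proposition 3.1

Write $X\succeq0$ as $\sum_i\xi_i\xi_i^\top$ with $\xi_i=(a_i,b_i)\in\mathbb R^d\times\mathbb R^k$. Then $W_X=\sum_i2a_ib_i^\top$, so

$$\|W_X\|_1\le\sum_i(\|a_i\|_2^2+\|b_i\|_2^2)=\operatorname{tr}X.$$

This gives $\phi_\lambda(W_X)\le f(X)$. If $W^\star=\sum_i\sigma_iu_iv_i^\top$ is an SVD, the vectors $\xi_i=\sqrt{\sigma_i/2}\,(u_i,v_i)$ give a matrix $X^\star$ with $W_{X^\star}=W^\star$ and $\operatorname{tr}X^\star=\|W^\star\|_1$. It is therefore a minimizer. The properties of $G^\star$ are the optimality conditions on the cone.

Passing to a submatrix does not increase singular values, so $\|W_X\|_{[N]}\le2\|X\|_{[N]}$. Hence $f$ satisfies (C) with constant $h$, and integration along a segment gives the upper bound in (3).

For the lower bound, note that $g=f-\langle\nabla f(X'),\cdot\rangle$ is minimized at $X'$. The upper bound then gives

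$$g(X')\le\min_B\Big\{g(X)+\langle\nabla g(X),B\rangle+\frac h2\|B\|_{[N]}^2\Big\}=g(X)-\frac1{2h}\|\nabla g(X)\|_{(N)}^2 .$$

Since $g(X)-g(X')=D_f(X,X')$, the claim follows. ∎

### Proof of Proposition 3.2

At corresponding points, $D_F=D_f/(\delta R)$. Since $K\succeq\delta I$, we also have $\|K^{-1/2}BK^{-1/2}\|_{(N)}\le\|B\|_{(N)}/\delta$ for every $B$. Thus (3) implies (6).

Let $A_\pm=K^{1/2}(\pm E-2\theta I)K^{1/2}$. If the call on $A_\pm$ returns $\xi$ with $\xi^\top A_\pm\xi\ge0$, the test outputs this sign and $\zeta=K^{1/2}\xi/\|K^{1/2}\xi\|_2$. Then $\pm\zeta^\top E\zeta\ge2\theta$.

It remains to show that this happens whenever $s:=\|E\|_\infty>3\theta$. For one of the signs, the largest eigenvalue of $A_\pm$ is at least $(s-2\theta)\delta$. On the other hand,

$$\tau\|A_\pm\|_\infty\le\tau(s+2\theta)\|K\|_\infty\le(s+2\theta)\delta/5\le(s-2\theta)\delta .$$

So every admissible answer for that sign has a nonnegative quadratic form. ∎

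### Proof of Proposition 3.3

A completed run has at most $9c$ atoms and ends with the certificate $\|B-\hat B\|_\infty\le3\theta$. Every run makes $O(c)$ calls. We show that a run is completed whenever $\theta\ge\|B\|_{(N)}/c$.

Write $B=B'+B''$, where $B'$ consists of the $c$ eigencomponents of largest magnitude. Then $\|B'\|_1\le c\theta$ and $\|B''\|_\infty\le\theta$. With $E=\frac icB-\hat B$, consider the potential $\|E'\|_2^2$, where

$$E'=\tfrac icB'-\hat B=E-\tfrac icB''.$$

The potential starts at zero, with $i=0$, and changes in two ways.

- At an update, $\pm\zeta^\top E'\zeta\ge2\theta-\theta=\theta$. The potential drops by at least $2\theta^2-\theta^2=\theta^2$.
- Just before $i$ is incremented, $\|E'\|_\infty\le4\theta$. The increment raises the potential by at most $2\|E'\|_\infty\|B'/c\|_1+\|B'/c\|_1^2\le9\theta^2$.

Hence there are at most $9c$ updates, and the run is completed. The final $\theta$ is therefore at most $\max\{1/(cN),\,2\|B\|_{(N)}/c\}$. This gives both (7) and the bound on the number of calls. ∎

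### Proof of Proposition 3.4

Write $\rho=\sqrt{\mathcal E(w)}$. For a scalar sequence, write $[a_t]=(\sum_{t=1}^Na_t^2)^{1/2}$. Put $\Delta_t=w_t-w_{t-1}$ and $\Delta_0=0$, so that $P_t=\sum_{s=1}^tw_s-\Delta_t$.

*Step 1: block averages.* For a dyadic interval $(s,t]$, let

$$\mu(s,t)=\frac1{t-s}\sum_{s<r\le t}(w_r-w_s).$$

Let $M_j$ and $\rho_j$ be the $\ell_2$-norms of $\|\mu(s,t)\|$ and of $\|w_t-w_s\|$, respectively, over the dyadic intervals of length $2^j$. Then $\sum_j\rho_j^2=\rho^2$ and $M_0=\rho_0$. If $r$ is the midpoint of $(s,t]$, then

$$\mu(s,t)=\tfrac12\big(\mu(s,r)+\mu(r,t)+w_r-w_s\big).$$

Hence $M_j\le M_{j-1}/\sqrt2+\rho_{j-1}/2$. Taking $\ell_2$-norms over $j$ gives

$$\Big(\sum_jM_j^2\Big)^{1/2}\le\frac{3\rho/2}{1-1/\sqrt2}\le6\rho .$$

In particular, $[\|\mu(t',t)\|]\le6\rho$.

*Step 2: the error introduced at time $t$.* Let $b_t=(\hat P_t-P_t)-(\hat P_{t'}-P_{t'})$. By (8),

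$$b_t=\big(\mathrm{Sk}_{c_t}(A_t)-A_t\big)+c_t(\hat w_{t'}-w_{t'}),\qquad A_t=c_t\,\mu(t',t)-\Delta_t+\Delta_{t'}. \tag{11}$$

By (7), the first term has norm at most

$$6\big(\|\mu(t',t)\|+\|\Delta_t\|+\|\Delta_{t'}\|/c_t+1/N\big).$$

Indices $t$ with the same $t'$ have distinct values of $c_t$, so $[\|\Delta_{t'}\|/c_t]\le2\rho$. The first term therefore contributes at most $6(6\rho+\rho+2\rho+1)=54\rho+6$ to $[|b_t|]$.

For the second term, call the positive members of $t,t',t'',\dots$ the *chain* of $t$. An index $r\ge1$ belongs to this chain exactly when $r\le t<r+c_r$. Let $a_r=\|w_r-w_{r'}\|+1/N$, so that $[a_r]\le\rho+1$. Unrolling the recursion for $\hat w$ gives

$$c_t|\hat w_{t'}-w_{t'}|\le\frac{6c_t}N(\|w_0\|+1)+6\sum_{r\text{ in the chain of }t'}\frac{c_t}{c_r}a_r .$$

Since $[c_t]\le2N$, the first part contributes at most $12(\|w_0\|+1)$.

We group the remaining terms by the ratio $c_r/c_t=2^i$, where $i\ge1$. For fixed $i$, each $t$ is paired with at most one $r$, and each $r$ with at most $2^i$ indices $t$. These terms therefore contribute at most

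$$6\sum_{i\ge1}2^{-i}2^{i/2}(\rho+1)\le15(\rho+1).$$

Altogether, $[|b_t|]\le69\rho+12\|w_0\|+33\le69\nu$.

*Step 3: summation.* The error $e_t$ equals $-\Delta_t$ plus the sum of $b_r$ over the chain of $t$. Thus $|e_N|=|b_N-\Delta_N|\le70\nu$. Exchanging the order of summation gives

$$\sum_{t=1}^{N-1}\langle e_t,y_{t+1}-y_t\rangle=\sum_{r=1}^{N-1}\langle b_r,y_{r+c_r}-y_r\rangle-\sum_{t=1}^{N-1}\langle\Delta_t,y_{t+1}-y_t\rangle .$$

The intervals $(r,r+c_r]$ are distinct dyadic intervals. By Cauchy–Schwarz, the right side is at most $(69\nu+\rho)\sqrt{\mathcal E(y)}$ in absolute value. ∎

### Proof of Proposition 3.5

For each of the $\ell$ possible lengths, the dyadic intervals of that length partition $(0,N]$. Hence every sequence satisfies

$$\sum_{t=1}^N\sum_{j=0}^{v(t)}(a_t-a_{t-2^j})=\ell(a_N-a_0). \tag{12}$$

Summing Steps 2 and 4 of Algorithm 2 over $t$ therefore gives

$$\ell Q_N=-\alpha S_N,\qquad Y_N=\frac12Y_0+\frac1{2N}\sum_{t=1}^NZ_t .$$

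*Step 1: rank.* Let $\mathcal V$ be the span of all atoms returned during the stage. By Proposition 3.3,

$$\dim\mathcal V\le9N+18\sum_tc_t=9N(\ell+2)\le18N\ell\le2^q.$$

By induction on $t$, the matrix $Q_t$ is a nonpositive multiple of $I$ plus a symmetric matrix with range in $\mathcal V$. Thus every $Z_t\succeq0$ has range in $\mathcal V$, which proves the first claim.

For the rest of the proof, fix $Y\succeq0$ and set

$$y=\operatorname{tr}Y,\qquad z=\sqrt{\mathcal E(Z)},\qquad \nu=\|G_0-I\|_{(N)}+\sqrt{\mathcal E(G)}+1,$$

where $\mathcal E(Z)$ is measured in the trace norm.

*Step 2: the sequence $Y_t$.* Step 4 of the algorithm can be written as

$$U_t-U_{t-1}-Y_t=\frac N\ell\sum_{j=0}^{v(t)}(Y_t-Y_{t-2^j})+(t-1)(Y_t-Y_{t-1}).$$

By (6), for all $s$ and $t$,

$$\langle G_t,Y_t-Y_s\rangle\ge F(Y_t)-F(Y_s)+\frac1{2\kappa}\|G_t-G_s\|_{(N)}^2.$$

Take the inner product of the first display with $G_t$ and sum over $t$. Using (12) and the identity

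$$\sum_{t=1}^N(t-1)\big(F(Y_t)-F(Y_{t-1})\big)=NF(Y_N)-\sum_{t=1}^NF(Y_t),$$

we obtain

$$N\Big(2F(Y_N)-F(Y_0)-\Lambda(Y)+\frac{\mathcal E(G)}{2\kappa\ell}\Big)\le\sum_{t=1}^N\langle G_t,U_t-U_{t-1}-Y\rangle. \tag{13}$$

*Step 3: the sequence $Q_t$.* Let $q^*=q/(q-1)$, and define

$$\Psi(Q)=\max_{Z\succeq0}\Big\{\langle Q,Z\rangle-\tfrac12\|Z\|_{q^*}^2\Big\}.$$

By Hölder's inequality, the maximum equals $\frac12\|Q_+\|_q^2$ and is attained at $Z(Q)$. We use the theorem of Ball, Carlen and Lieb [3]: for $1<q^*\le2$, the function $\frac12\|\cdot\|_{q^*}^2$ is $(q^*-1)$-strongly convex with respect to $\|\cdot\|_{q^*}$. Evaluating the objective that defines $\Psi(Q_s)$ at $Z_t$ then gives

$$\langle Q_t-Q_s,Z_t\rangle\ \ge\ \Psi(Q_t)-\Psi(Q_s)+\frac{\|Z_t-Z_s\|_{q^*}^2}{2q}.$$

The matrix $Z_t-Z_s$ has rank at most $2^q$, so $\|Z_t-Z_s\|_1\le2\|Z_t-Z_s\|_{q^*}$. The last term above is thus at least $\|Z_t-Z_s\|_1^2/(32\ell)$. Summing over the dyadic intervals and using Step 2 of the algorithm yields

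$$-\alpha\sum_{t=1}^N\langle S_t-S_{t-1},Z_t\rangle\ge\ell\,\Psi(Q_N)+\frac{z^2}{32\ell}.$$

Since $-\alpha S_N=\ell Q_N$ and $\langle Q_N,Y\rangle-\Psi(Q_N)\le\frac12\|Y\|_{q^*}^2\le\frac12y^2$, we get

$$\sum_{t=1}^N\langle S_t-S_{t-1},Z_t-Y\rangle\le\frac{\ell y^2}{2\alpha}-\frac{z^2}{32\ell\alpha}. \tag{14}$$

*Step 4: the tracking errors.* The errors $e_t^Z=U_t-\sum_{s=1}^tZ_s$ vanish at $t=0$ and $t=N$. Summation by parts and Proposition 3.4, with $Z_0=0$, give

$$\sum_{t=1}^N\langle G_t,U_t-U_{t-1}-Z_t\rangle=-\sum_{t=1}^{N-1}\langle e^Z_t,G_{t+1}-G_t\rangle\le70(z+1)\nu. \tag{15}$$

Similarly, let $e_t^G=S_t-\sum_{s=1}^tG_s$. Since $(0,N]$ is a dyadic interval, $\|Z_N\|_1\le z$. Proposition 3.4 applied to $(G_t-I)_t$ gives

$$\begin{aligned}\sum_{t=1}^N\langle G_t-S_t+S_{t-1},Z_t-Y\rangle&=-\langle e_N^G,Z_N-Y\rangle+\sum_{t=1}^{N-1}\langle e_t^G,Z_{t+1}-Z_t\rangle\\&\le70\nu(2z+y).\end{aligned} \tag{16}$$

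*Step 5: conclusion.* The left sides of (14), (15) and (16) add up to the right side of (13). That quantity is therefore at most

$$\frac{\ell y^2}{2\alpha}-\frac{z^2}{32\ell\alpha}+70\nu(3z+y+1).$$

We now use the inequalities

$$210\nu z\le\frac{z^2}{32\ell\alpha}+352800\,\ell\alpha\nu^2,\qquad 70\nu u\le\frac{\ell u^2}{2\alpha}+2450\,\frac{\alpha\nu^2}{\ell}\quad\text{for }u\in\{y,1\}.$$

They bound the right side of (13) by $\frac\ell\alpha(y^2+\frac12)+4\cdot10^5\ell\alpha\nu^2$. Divide by $N$ and substitute $\alpha=10^8\ell/N$. The first term becomes $10^{-8}(y^2+\frac12)$. For the second, we use $N^2\ge10^{18}\kappa\ell^3$, $\nu^2\le2\cdot10^4\kappa+2\mathcal E(G)$ and $\ell\ge2$:

$$4\cdot10^{13}\,\frac{\ell^2\nu^2}{N^2}\le4\cdot10^{-5}\,\frac{\nu^2}{\kappa\ell}\le0.4+\frac{\mathcal E(G)}{4\kappa\ell}.$$

Inserting these bounds in (13) proves (9). ∎

### Proof of Proposition 3.6

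We repeatedly use the fact that the spectrum of a dilation is symmetric about zero. In particular, $0\preceq G^\star\preceq2\lambda I$.

*Initialization.* By (3), $\|\nabla f(0)-G^\star\|_{(N)}\le hR=\delta$. This gives (c). It also gives $G^\star+\delta I\preceq K\preceq G^\star+3\delta I$, which implies (4) and (b). Finally, $f(0)-f^\star=D_f(0,X^\star)\le hR^2/2$, which gives (a).

Now suppose that (4) and (a)–(c) hold at the start of a stage. Note that $\kappa\ge1$, that $\sqrt{hR\delta}=\delta\sqrt\kappa$, and that the loop condition reads $N^2\ge C_0\kappa\ell^3$.

*Step 1: Proposition 3.5 applies.* We have $D_f(X,X^\star)\le f(X)-f^\star\le8\delta R$. By (3), $\|\nabla f(X)-G^\star\|_{(N)}\le4\delta\sqrt\kappa$. Together with (c), this gives

$$\|G_0-I\|_{(N)}\le\|\nabla f_\delta(X)-K\|_{(N)}/\delta\le94\sqrt\kappa .$$

*Step 2: the new primal solution.* Let $Y^\star$ correspond to $X^\star$ in (5). Then

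$$\operatorname{tr}Y^\star\le20,\qquad \Lambda(Y^\star)\le F(Y^\star)\le2,\qquad F(Y_0)\le8,$$

and $F\ge0$ on the semidefinite cone. Taking $Y=Y^\star$ in (9) yields $2F(Y_N)+\mathcal E(G)/(4\kappa\ell)\le12$. Hence $\mathcal E(G)\le48\kappa\ell$ and

$$f_{3\delta/4}(X^+)-f^\star\le f_\delta(X^+)-f^\star\le6\delta R=8\cdot\tfrac34\delta R.$$

This is (a) for the next stage.

*Step 3: the average gradient.* Inequality (9) also gives $\Lambda(Y)\ge-9-10^{-8}(\operatorname{tr}Y)^2$ for all $Y\succeq0$. We apply this at three points.

- At $Y=0$, it gives $\langle\bar G,Y^\star\rangle=\Lambda(Y^\star)-\Lambda(0)\le11$. Thus $\langle\Gamma,X^\star\rangle\le11\delta R$.
- At $Y=Y^\star+10^4\zeta\zeta^\top$, for any unit vector $\zeta$, it gives $10^4\zeta^\top\bar G\zeta=\Lambda(Y)-\Lambda(Y^\star)\ge-13$. Thus $\Gamma+\gamma K\succeq0$.
- At $Y=Y^\star$, it gives $\frac1N\sum_tD_F(Y^\star,Y_t)=F(Y^\star)-\Lambda(Y^\star)\le12$. By (3) and Jensen's inequality, $\|\Gamma-2\delta I-G^\star\|_{(N)}\le\sqrt{24hR\delta}\le5\delta\sqrt\kappa$.

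Combining these facts with (b) and (c), we obtain

$$J\succeq\delta I,\qquad\langle J,X^\star\rangle\le13\delta R,\qquad J=G^\star+3\delta I+A\ \text{ with }\ \|A\|_{(N)}\le6\delta\sqrt\kappa. \tag{17}$$

The spectrum of $\Gamma$ is symmetric about $\lambda+2\delta$, and $\Gamma\succeq-\gamma\|K\|_\infty I$. Hence $\Gamma\preceq(2\lambda+4\delta+\gamma\|K\|_\infty)I$, and

$$J\preceq(2\lambda+5\delta+2\gamma\|K\|_\infty)I\preceq(3\lambda+5.2\,\delta)I. \tag{18}$$

*Step 4: the rank of $\Pi$.* Let $\Xi=[\xi_1,\dots,\xi_r]$ contain the first $r\le N$ vectors accepted in Step 3 of Algorithm 3. Let $d_i$ be the distance from $\xi_i$ to the span of its predecessors. Acceptance means that $\xi_i^\top J\xi_i\le\frac52\delta d_i^2$. Since $J\succ0$, the vectors are linearly independent.

Let the columns of $V$ be an orthonormal basis of their span. Hadamard's inequality and the identity $\det(\Xi^\top\Xi)=\prod_id_i^2$ give

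$$\det(V^\top JV)=\frac{\det(\Xi^\top J\Xi)}{\det(\Xi^\top\Xi)}\le\big(\tfrac52\delta\big)^r .$$

Write the eigenvalues of $V^\top JV$ as $\delta\beta_1,\dots,\delta\beta_r$. By (17), we have $\beta_i\ge1$ and $V^\top JV\succeq3\delta I+V^\top AV$. Therefore

$$\sum_i(3-\beta_i)_+\le\|V^\top AV\|_1/\delta\le\|A\|_{(N)}/\delta\le6\sqrt\kappa .$$

For $\beta\ge1$, convexity gives $\ln(3/\beta)\le\frac{\ln3}2(3-\beta)_+$. It follows that

$$r\ln\tfrac65\le\sum_i\ln(3/\beta_i)\le3\sqrt\kappa\,\ln3,$$

so $r\le19\sqrt\kappa<N$. In particular, $r$ never reaches $N$. The loop therefore stops after at most $N$ calls, with $\operatorname{rank}\Pi\le19\sqrt\kappa$.

*Step 5: the new dual solution.* By (18), the matrix $\frac52\delta(I-\Pi)-J$ has norm at most $3\lambda+9\delta$. When the loop stops, its largest eigenvalue is therefore at most $\tau(3\lambda+9\delta)=\delta/5$. Thus

$$\tfrac34\delta I\preceq K^+\preceq J+\delta I\preceq\big(3\lambda+9\cdot\tfrac34\delta\big)I,$$

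which is (4) for the next stage. Next, $\langle K^+,X^\star\rangle\le14\delta R\le20\cdot\frac34\delta R$, which is (b). Finally,

$$\|K^+-\tfrac32\delta I-G^\star\|_{(N)}=\|A+\tfrac52\delta\Pi\|_{(N)}\le54\sqrt{hR\delta}\le90\sqrt{hR\cdot\tfrac34\delta},$$

which is (c). ∎

### Proof of Theorem 3.7

On termination, $\delta<C_0hR\ell^3/N^2$. By Propositions 3.1 and 3.6(a), the error is at most $8\delta R$. Since $h=4H$, this is the claimed bound.

The scale $\delta$ starts at $hR$ and shrinks by a factor of $3/4$ per stage, so there are $O(\log N)$ stages. We count the work in one stage.

- *Gradients.* There are $N+1$ evaluations.
- *Rank-one updates.* The primal sketches have total rank at most $2\sum_tc_t=O(N\log N)$. The matrix $U_N$ has rank at most $18N\ell$, which also bounds the increase in the rank of $X$. Under the map $X\mapsto W_X$, rank does not increase.
- *Eigenvector calls.* We have $\|G_0-I\|_{(N)}\le N$ and $\mathcal E(G)\le48\kappa\ell\le N^2$. By (11) and Step 1 of the proof of Proposition 3.4, every input $B$ of Algorithm 1 satisfies $\|B\|_{(N)}\le8N^2$. Proposition 3.3 then bounds the number of calls by $O\big((N+\sum_tc_t)\log N\big)=O(N\log^2N)$. Step 3 of Algorithm 3 adds at most $N$ calls.

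Multiplying by the number of stages completes the proof. ∎

### Proof of Corollary 3.8

For $t$ above an absolute constant, take a power of two $N\le t$ of order $t/\log^3t$ for which the counts in Theorem 3.7 are at most $t$. Then apply Proposition 2.1. For smaller $t$, return $W=0$. Its error is at most $2HR^2$ by (3), where $H$ is the constant in (C) for $N=1$. ∎

### Proof of Theorem 4.1

Let $r=2t$ and $\mu=H'r^{2/p-1}$, and define

$$\phi(W)=\frac\mu2\Big\|W-\Big(\frac Rr+\frac\lambda\mu\Big)I\Big\|_2^2 .$$

For $r\times r$ matrices, $\|B\|_2^2\le r^{1-2/p}\|B\|_p^2$, so $\phi$ is $H'$-smooth in the Schatten $p$-norm. At $W^\star=(R/r)I$, the gradient of $\phi$ is $-\lambda I$, so $W^\star$ minimizes $\phi_\lambda$.

If $\operatorname{rank}W\le t$, then $W$ vanishes on a subspace of dimension $t$. By strong convexity,

$$\phi_\lambda(W)-\phi_\lambda(W^\star)\ge\frac\mu2\|W-W^\star\|_2^2\ge\frac\mu2\,t\,\frac{R^2}{r^2}=\frac14H'R^2r^{2/p-2}.$$

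For $p=\infty$, this is the risk (1) with $n=r$, the squared loss, and $x_i$ equal to $\sqrt{H'}$ times the $i$-th basis vector. ∎

## B Smoothness of the loss functions

### Proof of Proposition 2.1

Let $B=W'-W$ and $b=\|B\|_{[N]}$. Then

$$\sigma_j(B)^2\le b^2\ \text{ for all }j,\qquad\sum_j\sigma_j(B)^2\le\|B\|_\infty\|B\|_1\le Nb^2.$$

For the risk (1), the smoothness of the $L_i$ and von Neumann's trace inequality give

$$\langle B,\nabla\phi(W')-\nabla\phi(W)\rangle\le\frac1n\sum_i\|B^\top x_i\|_2^2=\operatorname{tr}(\Sigma BB^\top)\le\sum_j\omega_j\sigma_j(B)^2\le b^2\sum_{j\le N}\omega_j .$$

Moreover, $\sum_j\omega_j=\operatorname{tr}\Sigma\le\max_i\|x_i\|_2^2$. The second claim follows from

$$\|B\|_p\le\|B\|_\infty^{1-1/p}\|B\|_1^{1/p}\le N^{1/p}b.\qquad\blacksquare$$

## C Implementation

This appendix shows that the rescaling (5) can be kept implicit, and derives (10). We work in exact arithmetic and charge $O(r^3)$ for diagonalizing a matrix of order $r$.

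**Eigenvector calls.** Each atom has the form $\zeta=K^{1/2}\xi/\sqrt{\xi^\top K\xi}$, where $\xi$ is the answer to a call. Hence

$$K^{1/2}\zeta\zeta^\top K^{1/2}=\frac{(K\xi)(K\xi)^\top}{\xi^\top K\xi}.$$

Also, $K^{1/2}G_tK^{1/2}$ is a gradient of $f_\delta$. The matrices in Proposition 3.2 are therefore linear combinations of $K$, of gradients of $f_\delta$, and of $O(N)$ explicit rank-one matrices. By induction over the stages, $K$ and $J$ each consist of a multiple of $I$, the dilation of a combination of gradients of $\phi$, and a matrix of rank $O(N\log N)$. Every call thus has the form described at the start of Sec. 3.

**Mirror steps.** We maintain a basis $\Xi$ of the span of the vectors $\xi$ that define the atoms, normalized so that $\Xi^\top K\Xi=I$. Each new atom costs one product with $K$ and $\tilde O(mN)$ further operations.

The matrix $V=K^{1/2}\Xi$ has orthonormal columns. We have $Q_t=-a_tI+VC_tV^\top$, where $a_t\ge0$ and $C_t$ has order at most $18N\ell$. Hence $Z_t=V\,Z(C_t-a_tI)\,V^\top$. In the original coordinates, this is the matrix

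$$\delta R\;\Xi\,Z(C_t-a_tI)\,\Xi^\top .$$

The primal sketches are computed on the same small coefficient matrices. These operations cost $\tilde O(N^3)$ per step and $\tilde O(N^4)$ in total.

**Access to the data.** For the risk (1), we store with each primal matrix its $n\times k$ array of predictions. Forming a rank-one update and applying it to this array costs $O(\mathrm{nnz}+nk)+\tilde O(mN)$.

A gradient has the form $\sum_ix_ia_i^\top$, and we store it through the vectors $a_i\in\mathbb R^k$. Evaluating a gradient, or adding two of them, then costs $O(nk)$. Multiplying a vector by any matrix passed to an eigenvector call costs $O(\mathrm{nnz}+nk)+\tilde O(mN)$.

Finally, we use the following result of [21]. On a positive semidefinite matrix of order $m$, the Lanczos method with a random start reaches relative accuracy $\tau$ after $O(\tau^{-1/2}\log(m/\pi))$ products, with probability at least $1-\pi$. The method is invariant under shifts, so we may apply this bound to $A+\|A\|_\infty I$. In every stage $\delta\ge\varepsilon/(8R)$, and so $1/\tau=O(1+\lambda R/\varepsilon)$. A union bound over the $\tilde O(N)$ calls shows that all answers are admissible with high probability. Adding up the costs gives (10).
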